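# Saddle Points at Almost Every Solution of Vector Equilibrium Problems with an Order Bounded, Strongly Convex Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the ordering cone has empty interior, a solution of a convex vector equilibrium problem need not yield a saddle point of the Lagrangian. We ask how large the set of such solutions can be. We consider problems with a fixed cone, a fixed compact convex feasible set in $\mathbb R^n$, and an order bounded, strongly convex potential. They include vector optimization with any number of uniformly bounded, uniformly strongly convex criteria. We prove that the quasi relatively weak solutions without a saddle point lie in a compact set of upper Minkowski dimension at most $n-\gamma$, where $\gamma>0$ depends only on $n$. No differentiability or constraint qualification is needed. For $n\ge2$, examples with the cone $L^2_+$ show that $\gamma$ cannot exceed $1/2$. Applications to a gap function and to the stability in volume of the solution set are given.

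**Keywords:** Vector equilibrium problems, Quasi relative interior, Saddle points, Gap functions, Minkowski dimension

**AMS subject classification:** 90C29, 90C46, 28A75

## 1 Introduction

Vector quasi-equilibrium problems (for short, VQEP) provide a common format for vector optimization and vector variational inequalities (see, for example, [1]). Their Lagrangian theory rests on separation in the image space [2, 3]. To treat cones such as $L^2_+$, the interior is replaced by the quasi relative interior of Borwein and Lewis [4] (see also [5, 6]). Separation is then no longer automatic. Li and Mastroeni [3, Theorem 3.2] obtain a saddle point at a solution if the image space is finite dimensional, if the cones are solid, or if the origin is not a quasi interior point of a conic extension of the image. For convex problems the last condition amounts to the existence of the separating hyperplane, and it must be checked at each solution.

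In this paper we ask *at how many solutions separation can fail*. The closest results we know are the density theorems that began with Arrow, Barankin and Blackwell [7] (see [8, 9] for infinite dimensional spaces and [10] for monotone equilibrium problems). They show that solutions with multipliers are dense, which does not bound the measure of the remaining ones. The structure of Pareto sets and of their boundaries is studied in [11, 12] for finitely many smooth criteria.

We answer the question for problems in $\mathbb R^n$ with a fixed cone, a fixed compact convex feasible set, and an order bounded, strongly convex potential. Outside a compact set of dimension at most $n-\gamma(n)$, every solution has a saddle point. The cone may even have empty quasi interior, a case proposed for further study in [3, Section 5]. The exceptional set need not be a hypersurface: for $n\ge2$ it can have Hausdorff dimension at least $n-\alpha$, for any $\alpha\in\,]1/2,1[$.

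The main step is a volume estimate near the boundary of a Pareto set, uniform in the number of criteria. At distance $t$ from a boundary point, strong convexity directly provides only a ball of non-solutions with radius of order $t^2$. Such holes are too small for mean porosity arguments [13]. We use instead the reflections of the convex sets of points that dominate a given point. Convex sets also replace balls in the analysis of the Monge–Ampère equation [14], and our final iteration is Widman's hole-filling device [15].

Section 2 states the assumptions and reduces the problem to a family of scalar functions. Section 3 proves the volume estimate. Section 4 contains the saddle point theorem and the examples, and Section 5 the applications.

## 2 Preliminary Results

We write $B$ for the closed Euclidean unit ball of $\mathbb R^n$, $|A|$ for the Lebesgue outer measure of $A$, and $\operatorname{bd}A$ for its boundary. A convex body is a compact convex set with nonempty interior.

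Let $Y,Z$ be Hausdorff locally convex spaces and let $C\subset Y$ be a closed, convex, pointed cone with positive polar $C^*$. We write $u\ge_C v$ for $u-v\in C$. A point $u\in C$ belongs to $\operatorname{qri}C$ if the normal cone to $C$ at $u$ is a subspace. A map $F$ on a convex set is a *$C$-function* if $sF(x)+(1-s)F(y)\ge_C F(sx+(1-s)y)$ for all $x,y$ and all $s\in[0,1]$.

Let $X\subset\mathbb R^n$ be open and convex, $f:X\times X\to Y$ and $g:X\times X\to Z$. Given closed convex cones $D(x)\subset Z$, put $K(x):=\{y\in X: g(x,y)\in D(x)\}$. Following [3], the *qr-weak VQEP* is to find $x\in K(x)$ such that
$$f(x,y)\notin\operatorname{qri}C,\qquad\forall y\in K(x).$$
Its solution set is denoted by $S_{\rm qr}$. Replacing $\operatorname{qri}C$ by $C\setminus\{0\}$ gives VQEP, with solution set $S_0$. Our assumptions are the following.

**(A1)** $K(x)=K$ for all $x$, where $K$ is nonempty, compact and convex. Moreover, $e\in\operatorname{qri}C$ and $e\neq0$.

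**(A2)** For all $x,y\in X$ and $\theta\in C^*$, we have $f(x,x)=0$, the map $-f(x,\cdot)$ is a $C$-function, and $\langle\theta,f(\cdot,y)\rangle$ is continuous.

**(A3)** There are a *potential* $H:X\to Y$ and numbers $\delta,M_0>0$ such that $H-\delta\|\cdot\|^2e$ is a $C$-function and
$$f(x,y)\ge_C H(x)-H(y),\qquad M_0e\ge_C H(x)\ge_C-M_0e,\qquad\forall x,y\in X.$$

The first inequality in (A3) holds for vector optimization, where $f(x,y)=H(x)-H(y)$. It also holds for the vector variational inequality with $f(x,y)=\nabla H(x)(x-y)$. It implies that $-f$ is cyclically monotone, so it does not cover all monotone problems.

Put $\Theta:=\{\theta\in C^*:\langle\theta,e\rangle=1\}$. This convex set is nonempty because $-e\notin C$. Every element of $C^*$ is a weak* limit of positive multiples of elements of $\Theta$, so
$$u\in C\iff\langle\theta,u\rangle\ge0\quad\forall\theta\in\Theta.\tag{1}$$
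Each $\theta\in\Theta$ is positive on $\operatorname{qri}C$, since an element of $C^*$ that vanishes at a point of $\operatorname{qri}C$ vanishes on $C$. Also, $\sigma e+C\subset\operatorname{qri}C$ for $\sigma>0$ [3, Lemma 2.2].

**Definition 2.1** A *$(\delta,M)$-family* is a nonempty convex set $\mathcal F$ of functions $h:\mathbb R^n\to\mathbb R$, compact for locally uniform convergence, such that each $h-\delta\|\cdot\|^2$ is convex and $M$-Lipschitz. We denote by $P$ the set of all minimizers of members of $\mathcal F$, and we put
$$x\preceq y\iff h(x)\le h(y)\ \ \forall h\in\mathcal F,\qquad T(y):=\{x:x\preceq y\}.$$

The relation $\preceq$ is closed and transitive, and each $T(y)$ is compact and convex. For $h\in\mathcal F$ and $\xi\in\partial h(x)$,
$$h(y)\ge h(x)+\langle\xi,y-x\rangle+\delta\|y-x\|^2,\qquad\forall y\in\mathbb R^n.\tag{2}$$

**Lemma 2.1** *Let $\mathcal F$ be a $(\delta,M)$-family. Then:*

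(i) *the minimizer of $h$ depends continuously on $h$, and $P$ is a compact subset of $\frac{M}{2\delta}B$;*

(ii) *if $x\notin P$, there are $y\in\mathbb R^n$ and $\sigma>0$ such that $h(y)\le h(x)-\sigma$ for all $h\in\mathcal F$;*

(iii) *$T(z)=\{z\}$ iff $z\in P$, and $T(x)\cap P\ne\emptyset$ for every $x$;*

(iv) *if $z\preceq p$, then $p\preceq p+s(p-z)$ for all $s\ge0$;*

(v) *if $x\in\operatorname{bd}P$, there is a unit vector $v$ such that $h(x+sv)\ge h(x)+\delta s^2$ for all $h\in\mathcal F$ and $s\ge0$.*

**Proof** (i) If $z$ minimizes $h$, then $-2\delta z$ is a subgradient of an $M$-Lipschitz convex function, so $\|z\|\le M/(2\delta)$. If $z'$ minimizes $h'$, then (2) gives
$$2\delta\|z-z'\|^2\le(h-h')(z')-(h-h')(z).\tag{3}$$
This proves continuity, and the compactness of $P$ follows.

(ii) By the minimax theorem [16],
$$\min_{y\in x+B}\max_{h\in\mathcal F}[h(y)-h(x)]=\max_{h\in\mathcal F}\min_{y\in x+B}[h(y)-h(x)].$$
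The right side is negative, because $x$ minimizes no member of $\mathcal F$.

(iii) The equivalence follows from (2) and (ii). If $z$ is the unique minimizer on $T(x)$ of a fixed $h\in\mathcal F$, then $T(z)=\{z\}$, so $z\in P$.

(iv) Convexity gives $h(p+s(p-z))\ge h(p)+s(h(p)-h(z))\ge h(p)$.

(v) First let $x\notin P$. The set $\bigcup_{h\in\mathcal F}\partial h(x)$ is convex and does not contain $0$. Hence some unit vector $v$ has a nonnegative inner product with all its elements, and (2) gives the inequality. For $x\in\operatorname{bd}P$, pass to the limit along points outside $P$ whose vectors $v$ converge. $\square$

Next we record two classical facts on convex bodies.

**Lemma 2.2** *Let $A\subset\mathbb R^n$ be a convex body and $\Delta:=A-A$.*

(i) *There is $a\in A$ such that $a+\frac1{n+1}\Delta\subset A$.*

(ii) *If $|\operatorname{conv}(A\cup\{u\})|\le m|A|$, then $u-z\in nm\Delta$ for every $z\in A$.*

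**Proof** (i) The centroid $a$ satisfies $a-A\subset n(A-a)$ (see [17]). Hence $\Delta\subset(n+1)(A-a)$.

(ii) Write $u-z=rw$ with $r\ge0$ and $w\in\operatorname{bd}\Delta$. Let $\omega$ be the $(n-1)$-dimensional volume of the projection of $A$ onto $w^\perp$, with $\omega=1$ if $n=1$. The chords of $A$ parallel to $w$ have length at most $\|w\|$, so $|A|\le\|w\|\omega$. For $\operatorname{conv}(A\cup\{u\})$, the length of these chords is a concave function on the projection, with maximum at least $r\|w\|$. The volume of this body is therefore at least $r\|w\|\omega/n$. Thus $r\le nm$. $\square$

We now attach a family to the equilibrium problem. Put $H_\theta:=\langle\theta,H(\cdot)\rangle$. Let $P_0$ be the set of minimizers over $K$ of the functions $H_\theta$, $\theta\in\Theta$.

**Lemma 2.3** *Under (A1) and (A3), there is a $(\delta,M)$-family $\mathcal F$, with $M$ depending only on $X,K,\delta,M_0$, such that:*

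(i) *the restrictions to $K$ of its members form the uniform closure $\mathcal G$ of $\{H_\theta|_K:\theta\in\Theta\}$;*

(ii) *$h(\pi x)\le h(x)$ for all $h\in\mathcal F$ and $x\in\mathbb R^n$, where $\pi$ is the projection onto $K$;*

(iii) *$P=\operatorname{cl}P_0\subset K$.*

**Proof** The convex functions $H_\theta-\delta\|\cdot\|^2$ are uniformly bounded on a neighborhood of $K$. Hence they have a common Lipschitz constant $M_1$ on $K$. Put $R:=\max_{x\in K}\|x\|$ and $M:=M_1+2\delta R$.

Let $\mathcal F$ consist of all $h$ such that $h-\delta\|\cdot\|^2$ is convex and $M$-Lipschitz, $h|_K\in\mathcal G$, and $h\circ\pi\le h$. This set is convex, and it is compact by Ascoli's theorem.

Given $\varphi\in\mathcal G$, put $k:=\varphi-\delta\|\cdot\|^2$ and
$$h(x):=\delta\|x\|^2+\min_{y\in K}\,[k(y)+M\|x-y\|].$$
Then $h|_K=\varphi$, and $h-\delta\|\cdot\|^2$ is convex and $M$-Lipschitz. For $y\in K$, both $\|y-\pi x\|$ and $\|x-\pi x\|$ are at most $\|x-y\|$. Consequently
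$$h(x)\ge\delta\|x\|^2+k(\pi x)+2\delta R\|x-\pi x\|\ge\varphi(\pi x).$$
So $h\in\mathcal F$, which proves (i) and (ii). By (ii), the unique minimizer of each member of $\mathcal F$ lies in $K$. Now (iii) follows from (i) and (3). $\square$

## 3 The Boundary of the Set of Minimizers

Fix a $(\delta,M)$-family. The following constants depend only on $n$:
$$b:=2n+1,\qquad\eta:=\frac1{2(n+1)(n3^b+1)},\qquad\Lambda:=\Big(1+\frac2\eta\Big)^b,$$
$$\kappa:=2^{-n}\Big(\frac\eta6\Big)^b,\qquad\gamma:=\frac{\log(1+\kappa)}{4\log\Lambda}.$$

**Theorem 3.1** *There is $c=c(n,\delta,M)$ such that, for every $(\delta,M)$-family,*
$$|\operatorname{bd}P+\varepsilon B|\le c\,\varepsilon^\gamma,\qquad\forall\varepsilon\in\,]0,1].\tag{4}$$
*In particular, the upper Minkowski and Hausdorff dimensions of $\operatorname{bd}P$ are at most $n-\gamma$.*

For the proof, put
$$T_t(p):=T(p)\cap(p+tB),\qquad\tau(x):=\min\{\|x-z\|:z\in T(x)\cap P\}.$$
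The function $\tau$ is finite by Lemma 2.1 (iii). It is lower semicontinuous because $P$ is compact and $\preceq$ is closed. By transitivity,
$$x\preceq q\ \Longrightarrow\ \tau(q)\le\tau(x)+\|q-x\|.\tag{5}$$

For $\mu>0$, let $\Omega_\mu$ be the set of those $x\in\mathbb R^n$ for which there are $t>0$ and $p\in\mathbb R^n$ with
$$t\ge\tau(x),\qquad x\in T_t(p),\qquad|T_t(p)|\ge\mu t^b.\tag{6}$$
The sets $\Omega_\mu$ decrease as $\mu$ increases. Since $|T_t(p)|$ is upper semicontinuous in $(t,p)$, the triples satisfying (6) form a $\sigma$-compact set. Hence $\Omega_\mu$ is a Borel set. Moreover, (6) forces $\mu t^{n+1}\le|B|$, so
$$\Omega_\mu\subset P+(|B|/\mu)^{1/(n+1)}B.\tag{7}$$

**Proposition 3.1** *For every $\mu>0$,*
$$\kappa\,|\Omega_\mu|\le|\Omega_{\mu/\Lambda}\setminus\Omega_{\Lambda\mu}|.$$

**Proof** Fix $x\in\Omega_\mu$. The numbers $t$ for which (6) holds with some $p$ form a bounded set. Choose such a $t$ exceeding half of their supremum, and a corresponding $p$. Then
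$$s\ge2t,\quad x\in T_s(p')\quad\Longrightarrow\quad|T_s(p')|<\mu s^b.\tag{8}$$

Put $A:=p-T_t(p)$ and $\Delta:=A-A$. The set $A$ is a convex body with $0\in A\subset tB$ and $|A|\ge\mu t^b$. By Lemma 2.1 (iv), every $q\in p+A$ satisfies $p\preceq q$. Hence
$$x\in T_t(p)\subset T_{2t}(q),\qquad\forall q\in p+A.\tag{9}$$
In particular $T(q)$ is not a singleton, so $(p+A)\cap P=\emptyset$.

*Step 1: if $p\preceq q'$ and $\|q'-p\|\le2t$, then $q'-p\in n3^b\Delta$.*

The convex set $T_{3t}(q')$ contains $q'$ and $T_t(p)$, and thus $x$. By (8), its volume is at most $3^b|T_t(p)|$. The claim follows from Lemma 2.2 (ii), applied to $T_t(p)$.

*Step 2: if $q\in p+A$, then $T_{\eta t}(q)\subset q+\frac1{2(n+1)}\Delta$.*

Let $z\in T_{\eta t}(q)$ with $z\ne q$, and put $q':=q+t(q-z)/\|q-z\|$. Lemma 2.1 (iv) gives $p\preceq q\preceq q'$, and $\|q'-p\|\le2t$. Since $q-p\in\Delta$, Step 1 yields $q-q'\in(n3^b+1)\Delta$. Therefore
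$$z-q=\frac{\|q-z\|}{t}\,(q-q')\in\eta(n3^b+1)\Delta=\frac1{2(n+1)}\Delta.$$

Now take $a$ from Lemma 2.2 (i) and put $Q:=p+\frac12a+\frac12A$. Then $Q\subset p+A$ and $|Q|\ge2^{-n}\mu t^b$.

*Step 3: if $q\in Q$, then $\eta t\le\tau(q)\le3t$.*

By the choice of $a$, we have $q+\frac1{2(n+1)}\Delta\subset p+A$. By Step 2, $T_{\eta t}(q)$ does not meet $P$, which gives the lower bound. The upper bound follows from (5), (6) and (9).

*Step 4: $Q\subset\Omega_{\mu/\Lambda}\setminus\Omega_{\Lambda\mu}$.*

Let $q\in Q$. We have $3t\ge\tau(q)$ and $q\in T_{3t}(q)$. By (9) and $\Lambda\ge3^b$,
$$|T_{3t}(q)|\ge\mu t^b\ge(\mu/\Lambda)(3t)^b.$$
Thus $q\in\Omega_{\mu/\Lambda}$. Next, suppose that $s\ge\tau(q)$ and $q\in T_s(p')$. Then $x\in T_{s+2t}(p')$, and $t\le s/\eta$ by Step 3. Hence (8) gives
$$|T_s(p')|<\mu(s+2t)^b\le\Lambda\mu s^b.$$
Thus $q\notin\Omega_{\Lambda\mu}$.

*Step 5: double counting.*

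For $q\in\mathbb R^n$, put $V(q):=T_{2\tau(q)/\eta}(q)$. This set depends only on $q$, and $\{(z,q):z\in V(q)\}$ is a Borel set. Let
$$W:=\{q\in\Omega_{\mu/\Lambda}\setminus\Omega_{\Lambda\mu}:|V(q)|>0\}.$$
For $q\in Q$, the radius $2\tau(q)/\eta$ lies in $[2t,6t/\eta]$. By (8) and (9),
$$x\in V(q),\qquad0<|V(q)|\le\mu(6t/\eta)^b.$$
Hence $Q\subset W$ and
$$\int_W\frac{\chi_{V(q)}(x)}{|V(q)|}\,dq\ \ge\ \frac{|Q|}{\mu(6t/\eta)^b}\ \ge\ \kappa.$$
This holds for every $x\in\Omega_\mu$. Integrating over $\Omega_\mu$ and applying Tonelli's theorem, we obtain
$$\kappa|\Omega_\mu|\le\int_W\frac{|V(q)\cap\Omega_\mu|}{|V(q)|}\,dq\le|W|.\qquad\square$$

**Proof of Theorem 3.1** By (7), each $\Omega_\mu$ has finite measure. Proposition 3.1 gives
$$\kappa|\Omega_{\Lambda\mu}|\le|\Omega_{\mu/\Lambda}|-|\Omega_{\Lambda\mu}|.$$
Thus $|\Omega_{\Lambda^2\mu}|\le(1+\kappa)^{-1}|\Omega_\mu|$ for all $\mu>0$. Since $1+\kappa=\Lambda^{4\gamma}$, iteration yields
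$$|\Omega_\mu|\le(1+\kappa)\,|\Omega_1|\,\mu^{-2\gamma},\qquad\forall\mu\ge1.\tag{10}$$
By (7) and Lemma 2.1 (i), $|\Omega_1|$ is bounded in terms of $n,\delta,M$.

Let $N:=2M+2\delta$. This is a common Lipschitz constant of the members of $\mathcal F$ on $(1+\frac M{2\delta})B$. Fix $x\in\operatorname{bd}P$ and $\varepsilon\in\,]0,1]$, and put $s:=\sqrt{N\varepsilon/\delta}\ge\varepsilon$. Take $v$ from Lemma 2.1 (v) and set $p:=x+sv$. For $x'\in x+\varepsilon B$ and $h\in\mathcal F$,
$$h(x')\le h(x)+N\varepsilon=h(x)+\delta s^2\le h(p).$$
Hence $x+\varepsilon B\subset T_{2s}(p)$.

Let $h\in\mathcal F$ be minimized at $x$. For such $x'$ and every $z\preceq x'$,
$$\delta\|z-x\|^2\le h(z)-h(x)\le h(x')-h(x)\le\delta s^2.$$
It follows that $\tau(x')\le2s$. So $x'$ satisfies (6) with $t=2s$ and
$$\mu=\frac{|B|\,\varepsilon^n}{(2s)^{2n+1}}=c_0\,\varepsilon^{-1/2},\qquad c_0=c_0(n,\delta,M)>0.$$
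We have shown that $\operatorname{bd}P+\varepsilon B\subset\Omega_{c_0\varepsilon^{-1/2}}$. For $\varepsilon\le c_0^2$, (4) follows from (10). For the remaining values of $\varepsilon$ it follows, after enlarging $c$, from Lemma 2.1 (i). $\square$

## 4 Lagrangian Type Optimality Conditions

For $x\in K(x)$, the Lagrangian of [3] is
$$\mathcal L_x(y,\theta,\lambda):=-\langle\theta,f(x,y)\rangle-\langle\lambda,g(x,y)\rangle.$$
A triple $(x,\theta^*,\lambda^*)\in X\times C^*\times D(x)^*$ is a *saddle point* if
$$\mathcal L_x(x,\theta,\lambda)\le\mathcal L_x(x,\theta^*,\lambda^*)\le\mathcal L_x(y,\theta^*,\lambda^*),\qquad\forall(y,\theta,\lambda)\in X\times C^*\times D(x)^*.$$
Taking $\lambda=0$, we see that a saddle point satisfies
$$\langle\theta^*,f(x,y)\rangle+\langle\lambda^*,g(x,y)\rangle\le0,\qquad\forall y\in X.\tag{11}$$
Let $S_{\rm sp}$ be the set of feasible points that have a saddle point with $\theta^*\in\Theta$. From now on, $\mathcal F$ and $P=\operatorname{cl}P_0$ are those of Lemma 2.3.

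**Theorem 4.1** *Assume (A1)–(A3). Then the following assertions hold.*

(i) *$\operatorname{int}P\subset S_{\rm sp}\subset S_{\rm qr}\subset P=\operatorname{cl}S_{\rm qr}$.*

(ii) *The set $S_{\rm qr}\setminus S_{\rm sp}$ lies in the compact set $\operatorname{bd}P$, which satisfies (4) with $c$ depending only on $X,K,\delta,M_0$. In particular, $S_{\rm qr}\setminus S_{\rm sp}$ is nowhere dense, has Lebesgue measure zero, and has upper Minkowski dimension at most $n-\gamma$.*

(iii) *At every $x\in\operatorname{int}P$ one can take $\lambda^*=0$. If some element of $C^*$ is positive on $C\setminus\{0\}$, then $\theta^*$ can also be taken positive on $C\setminus\{0\}$, and $x\in S_0$.*

**Proof** We begin with Minty's argument. Suppose that $\theta\in\Theta$ and that $x$ minimizes $H_\theta$ on a convex set $X'\subset X$. By (A3), $\langle\theta,f(z,x)\rangle\ge0$ for all $z\in X'$. For $y\in X'$ and $s\in\,]0,1[$, put $y_s:=x+s(y-x)$. By (A2),
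$$0=\langle\theta,f(y_s,y_s)\rangle\ge s\langle\theta,f(y_s,y)\rangle+(1-s)\langle\theta,f(y_s,x)\rangle\ge s\langle\theta,f(y_s,y)\rangle.$$
Dividing by $s$ and letting $s\to0$, we get
$$\langle\theta,f(x,y)\rangle\le0,\qquad\forall y\in X'.\tag{12}$$

Recall that elements of $\Theta$ are positive on $\operatorname{qri}C$. Hence (12) with $X'=K$ gives $P_0\subset S_{\rm qr}$, and (11) gives $S_{\rm sp}\subset S_{\rm qr}$.

Let $x\in K\setminus P$. By Lemmas 2.1 (ii) and 2.3, there are $y\in K$ and $\sigma>0$ such that $H_\theta(y)\le H_\theta(x)-\sigma$ for all $\theta\in\Theta$. By (1) and (A3),
$$f(x,y)\in\sigma e+C\subset\operatorname{qri}C.$$
Thus $S_{\rm qr}\subset P$, and so $\operatorname{cl}S_{\rm qr}=P$.

Now let $x\in\operatorname{int}P$, and consider the convex set $G:=\bigcup_{\theta\in\Theta}\partial H_\theta(x)$. Given a unit vector $v$, choose $s>0$ with $x+sv\in P$. Some $h\in\mathcal F$ satisfies $h(x+sv)<h(x)$. By Lemma 2.3 (i), the same holds for some $H_\theta$. Hence $\langle\xi,v\rangle<0$ for some $\xi\in G$. Since $v$ is arbitrary, separation in $\mathbb R^n$ shows that $0\in\operatorname{int}G$.

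Fix any $\bar\theta\in\Theta$ and $\bar\xi\in\partial H_{\bar\theta}(x)$. For small $r>0$, there is $\theta\in\Theta$ with $-r\bar\xi\in\partial H_\theta(x)$. Put
$$\theta^*:=\frac{\theta+r\bar\theta}{1+r}\in\Theta.$$
Then $0\in\partial H_{\theta^*}(x)$, so (12) holds for $\theta^*$ with $X'=X$. Together with $g(x,x)\in D(x)$, this shows that $(x,\theta^*,0)$ is a saddle point.

If $\bar\theta$ is positive on $C\setminus\{0\}$, so is $\theta^*$, and (12) gives $x\in S_0$. This proves (i) and (iii). Assertion (ii) follows from (i) and Theorem 3.1. $\square$

**Remark 4.1** Under (A1)–(A3), the conclusion of [3, Theorem 3.2] therefore holds at almost every solution without any of its conditions (i)–(iii). Moreover, $\theta^*\neq0$ is obtained there without the finite dimensional image or the Slater condition of [3, Theorem 3.3].

Here "almost every" refers to Lebesgue measure in $\mathbb R^n$, so the theorem produces multipliers only if $S_{\rm qr}$ has interior points. It also shows that $S_{\rm qr}$ has interior points whenever its Hausdorff dimension exceeds $n-\gamma$.

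The next result shows that the exceptional set can be fractal.

**Theorem 4.2** *Let $n\ge2$, $\alpha\in\,]1/2,1[$, and let $\psi:[-1,1]^{n-1}\to\,]-1,1[$ be $\alpha$-Hölder. Take*
$$X=\,]-2,2[^n,\quad Y=L^2(0,1),\quad C=L^2_+,\quad e\equiv1,\quad g(x,y)=1-\|y\|_\infty,\quad D(x)=\mathbb R_+.$$
*There is a continuously differentiable $H:X\to Y$ such that, for every $\rho\in[0,1[$, the problem with*
$$f(x,y):=H(x)-H(y)+\rho\|x-y\|^2e$$
*satisfies (A1)–(A3), and every point of the graph of $\psi$ belongs to $S_0\subset S_{\rm qr}$ but has no saddle point with $(\theta^*,\lambda^*)\ne0$.*

**Proof** Write points of $\mathbb R^n$ as $(u,w)\in\mathbb R^{n-1}\times\mathbb R$. Let $N>0$ be a Hölder constant of $\psi$, and put
$$m:=\alpha+\tfrac12>1,\qquad\beta:=1-\tfrac1{2\alpha}\in\,]0,1[.$$
Then $\alpha(\beta-1)+m=\alpha$. Choose $a>0$ with $a\beta(2N)^{\beta-1}>3N$, and define
$$k(u,w):=\max_{s\ge0}\Big\{sw+as^\beta\|u\|^m-\frac{s^2}2\Big\},\qquad h(u,w):=\|u\|^2+w^2+k(u,w).$$
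The function $k$ is finite, convex and nonnegative, and $k(0)=0$. The maximum is attained at a unique point $\bar s$, which depends continuously on $(u,w)$. Hence $k$ is continuously differentiable and $\partial_wk=\bar s$.

We claim that
$$\partial_wh(u,w)=2w+\bar s>0\qquad\text{whenever }w>-N\|u\|^\alpha.\tag{13}$$
This is clear if $w>0$. If $w\le0$, then $u\ne0$, so $\bar s>0$ and
$$\bar s-w=a\beta\,\bar s^{\,\beta-1}\|u\|^m.$$
Suppose that $\bar s\le-2w$. Then $\bar s\le2N\|u\|^\alpha$. The left side is at most $3N\|u\|^\alpha$, while the right side is at least $a\beta(2N)^{\beta-1}\|u\|^\alpha$. This contradicts the choice of $a$ and proves (13).

Here $K=[-1,1]^n$. Let $(z_j)$ be a dense sequence in $\{(u,w)\in K:w<\psi(u)\}$. Let $(I_j)$ be a partition of $]0,1[$ into intervals of positive length, and put
$$H(x):=\sum_jh(x-z_j)\,\chi_{I_j}.$$
Since $\nabla h$ is uniformly continuous on bounded sets, $H$ is continuously differentiable. Assumptions (A1)–(A3) hold with $\delta=1$.

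Let $x=(u,\psi(u))$ and $y\in K\setminus\{x\}$. Along a subsequence with $z_j\to x$, the value of $f(x,y)$ on $I_j$ tends to
$$-h(y-x)+\rho\|y-x\|^2<0.$$
Thus $f(x,y)\notin C$, and $x\in S_0$.

Writing $z_j=(u_j,w_j)$, we have
$$\psi(u)-w_j>\psi(u)-\psi(u_j)\ge-N\|u-u_j\|^\alpha.$$
By (13), $\partial_wH(x)$ is positive almost everywhere. Hence, for each $\theta^*\in C^*\setminus\{0\}$ and all small $s>0$, the feasible point $y=(u,\psi(u)-s)$ satisfies $\langle\theta^*,f(x,y)\rangle>0$. Therefore (11) forces $\theta^*=0$. Taking $y=0$ in (11) then gives $\lambda^*=0$. $\square$

**Remark 4.2** For each $\alpha\in\,]0,1[$, there is an $\alpha$-Hölder function of one variable whose graph has Hausdorff dimension $2-\alpha$ [18]. After rescaling, use it as $\psi$, depending only on the first coordinate. For $\alpha>1/2$, Theorem 4.2 then gives
$$\dim_H(S_{\rm qr}\setminus S_{\rm sp})\ge n-\alpha.$$
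Thus, for $n\ge2$, Theorems 3.1 and 4.1 fail with any exponent greater than $1/2$. In these examples the Slater condition holds. For $\rho>0$, the map $-f$ is also $C$-$e$-strongly monotone in the sense of [3, Definition 4.3].

Theorem 4.1 does not extend to variable ordering cones.

**Example 4.1** Let $X=\,]0,1[$, $K=[1/4,3/4]$, $Y=L^2(-1,1)$ and $e\equiv1$. Put $H(y)(t):=(y-t)^2$ and $f(x,y):=H(x)-H(y)$. Define an isomorphism $R_x$ of $Y$ and a cone $C(x)$ by
$$R_xu:=u+2\Big(\int_{-1}^0u\Big)\chi_{]x,1[},\qquad C(x):=R_x^{-1}(L^2_+).$$
Each $C(x)$ is closed, convex and pointed. It contains $L^2_+$, and $e\in\operatorname{qri}C(x)$. So (A2) and (A3) hold for each of these cones.

If $f(x,y)\in C(x)$, then $(y-t)^2\le(x-t)^2$ for all $t\in\,]-1,x[$, whence $y=x$. Thus every feasible point is a solution. On the other hand, $R_xH'(x)$ equals $2(x-t)$ for $t<x$ and $2(x-t)+2(2x+1)$ for $t>x$. It is therefore positive almost everywhere, and $\langle\theta,H'(x)\rangle>0$ for all $\theta\in C(x)^*\setminus\{0\}$. By (11), no point of $\operatorname{int}K$ has a saddle point with $\theta^*\ne0$.

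## 5 Gap Functions and Error Bounds

The gap function of [3, Section 4] is defined through a weak* compact base of the polar cone, and $L^2_+$ has no such base. We use $\Theta$ instead and put, for $x\in K$,
$$\phi(x):=\inf_{\theta\in\Theta,\ \lambda\in D(x)^*}\ \sup_{y\in X}\,[\langle\theta,f(x,y)\rangle+\langle\lambda,g(x,y)\rangle].$$
In this section, $c$ is the constant of Theorem 4.1 (ii). Assertion (i) below is the usual consequence of strong convexity (compare [19]). The size estimates are what Theorem 3.1 adds.

**Theorem 5.1** *Assume (A1)–(A3). Then:*

(i) *$\delta\,d(x,S_{\rm qr})^2\le\phi(x)$ for all $x\in K$;*

(ii) *for $x\in K$ outside the set $\operatorname{bd}P$, of dimension at most $n-\gamma$, we have $\phi(x)=0$ iff $x\in S_{\rm qr}$;*

(iii) *for $0<\varepsilon\le\delta$,*
$$|\{x\in K:\phi(x)\le\varepsilon\}\setminus S_{\rm sp}|\le c\,(\varepsilon/\delta)^{\gamma/2}.$$

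**Proof** (i) Given $\theta\in\Theta$, let $z\in P_0\subset S_{\rm qr}$ minimize $H_\theta$ on $K$. For every $\lambda\in D(x)^*$,
$$\langle\theta,f(x,z)\rangle+\langle\lambda,g(x,z)\rangle\ge H_\theta(x)-H_\theta(z)\ge\delta\|x-z\|^2.$$

(ii) By (i), $\phi>0$ on $K\setminus P$. By (i), (11) and Theorem 4.1, $\phi=0$ on $\operatorname{int}P$.

(iii) A point of the set in question lies within $\sqrt{\varepsilon/\delta}$ of $P$ and does not belong to $\operatorname{int}P$. It therefore lies within $\sqrt{\varepsilon/\delta}$ of $\operatorname{bd}P$, and (4) applies. $\square$

Closeness of two sets in the Hausdorff distance does not in general imply closeness of their volumes. For the present solution sets it does, with constants independent of the number of criteria.

**Theorem 5.2** *Let two problems satisfy (A1)–(A3) with the same $X,K,C,e,\delta,M_0$. Denote their potentials by $H,\widetilde H$ and their solution sets by $S_{\rm qr},\widetilde S_{\rm qr}$. If $0<\varepsilon\le\delta$ and*
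$$\varepsilon e\ge_C H(x)-\widetilde H(x)\ge_C-\varepsilon e,\qquad\forall x\in K,$$
*then*
$$|S_{\rm qr}\,\triangle\,\widetilde S_{\rm qr}|\le2c\,(\varepsilon/\delta)^{\gamma/2}.$$

**Proof** Put $r:=\sqrt{\varepsilon/\delta}$. As in (3), the minimizers of $H_\theta$ and $\widetilde H_\theta$ over $K$ are at distance at most $r$. Hence $P\subset\widetilde P+rB$. By Theorem 4.1 (i),
$$S_{\rm qr}\setminus\widetilde S_{\rm qr}\subset(\widetilde P+rB)\setminus\operatorname{int}\widetilde P\subset\operatorname{bd}\widetilde P+rB.$$
Apply (4), and then exchange the two problems. $\square$

## 6 Conclusions

We have studied vector equilibrium problems in $\mathbb R^n$ with a fixed cone, a fixed compact convex feasible set, and an order bounded, strongly convex potential. For these problems, the saddle point condition can fail only on a set of solutions of dimension at most $n-\gamma(n)$, whatever the image space. The same estimate shows that a Lagrangian gap function is exact almost everywhere and that the solution set is Hölder stable in volume.

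Two questions are not settled here. The first is the best exponent. Our explicit $\gamma(n)$ is very small, and for $n\ge2$ we have shown only that the best one lies in $[\gamma(n),1/2]$. The second is whether the potential can be dispensed with for order bounded, strongly monotone bifunctions. Our proof uses it to obtain a transitive relation with convex lower sets.

## References

[1] Giannessi, F. (ed.): Vector Variational Inequalities and Vector Equilibria. Kluwer, Dordrecht (2000)

[2] Guu, S.M., Li, J.: Vector quasi-equilibrium problems: separation, saddle points and error bounds for the solution set. J. Global Optim. **58**, 751–767 (2014)

[3] Li, J., Mastroeni, G.: Refinements on gap functions and optimality conditions for vector quasi-equilibrium problems via image space analysis. J. Optim. Theory Appl. **177**, 696–716 (2018)

[4] Borwein, J.M., Lewis, A.S.: Partially finite convex programming, Part I: Quasi relative interiors and duality theory. Math. Program. **57**, 15–48 (1992)

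[5] Zălinescu, C.: On the use of the quasi-relative interior in optimization. Optimization **64**, 1795–1823 (2015)

[6] Gutiérrez, C.: Optimality conditions for weak solutions of vector optimization problems through quasi interiors and improvement sets. J. Nonlinear Convex Anal. **20** (2019)

[7] Arrow, K.J., Barankin, E.W., Blackwell, D.: Admissible points of convex sets. In: Contributions to the Theory of Games, vol. II, pp. 87–91. Princeton University Press, Princeton (1953)

[8] Borwein, J.M., Zhuang, D.: Super efficiency in vector optimization. Trans. Amer. Math. Soc. **338**, 105–122 (1993)

[9] Daniilidis, A., De Bernardi, C.A., Miglierina, E.: ABB theorems: results and limitations in infinite dimensions. arXiv:2407.10509 (2024)

[10] Gong, X.H., Yao, J.C.: Connectedness of the set of efficient solutions for generalized systems. J. Optim. Theory Appl. **138**, 189–196 (2008)

[11] Hamada, N., Hayano, K., Ichiki, S., Kabata, Y., Teramoto, H.: Topology of Pareto sets of strongly convex problems. arXiv:1904.03615 (2019)

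[12] Gebken, B., Peitz, S., Dellnitz, M.: On the hierarchical structure of Pareto critical sets. arXiv:1803.06864 (2018)

[13] Koskela, P., Rohde, S.: Hausdorff dimension and mean porosity. Math. Ann. **309**, 593–609 (1997)

[14] Caffarelli, L.A., Gutiérrez, C.E.: Real analysis related to the Monge–Ampère equation. Trans. Amer. Math. Soc. **348**, 1075–1092 (1996)

[15] Widman, K.-O.: Hölder continuity of solutions of elliptic systems. Manuscripta Math. **5**, 299–308 (1971)

[16] Sion, M.: On general minimax theorems. Pacific J. Math. **8**, 171–176 (1958)

[17] Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge (2014)

[18] Besicovitch, A.S., Ursell, H.D.: Sets of fractional dimensions (V): On dimensional numbers of some continuous curves. J. London Math. Soc. **12**, 18–25 (1937)

[19] Tanabe, H., Fukuda, E.H., Yamashita, N.: New merit functions for multiobjective optimization and their properties. arXiv:2010.09333 (2020)
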